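# Equispaced Sampling of Fractional Iterated Ornstein–Uhlenbeck Processes Has Asymptotically Minimax Information Loss if and only if $p>1+2H$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which times a FOU$(p)$ process should be observed in order to learn its $\lambda$ parameters, when $\sigma$ and $H$ are unknown and one observation per $\Delta$ units of time is allowed on average. The criterion is the Fisher information per unit time that is lost with respect to continuous observation, in a non-degenerate direction of $\lambda$. The horizon tends to infinity, and then $\Delta\to0$. All deterministic or random designs chosen independently of the process are allowed.

If $p>1+2H$, every design loses at least order $\Delta^{\kappa}$, where $\kappa=(1+2H)/(2p-1-2H)<1$. We find the exact constant of the equispaced design and prove that no design improves on it uniformly over large compact sets of $\lambda$. Every other stationary ergodic scheme, including Poisson sampling, has a strictly larger constant at each $\lambda$.

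If $p\le 1+2H$, the equispaced design loses order $\Delta\log^2\Delta$. The best order is then $\Delta$, and a design with two sampling speeds attains it.

AMS: 62M10, 62K05

## 1. Introduction

Models in continuous time are fitted to finitely many observations, and in many experiments the observation times can be chosen. The FOU$(p)$ processes of Kalemkerian and León [9] are obtained by applying the iterated Ornstein–Uhlenbeck operators of [2] to a fractional Brownian motion. Kalemkerian [7] gave a consistent estimator of their $\lambda$ parameters from an equispaced sample, and he treated the case of a single $\lambda$ in [8]. In [7] he suggested that random observation times might be needed to obtain a normal limit law. The suggestion is natural, because equispaced sampling folds high frequencies onto low ones, whereas Poisson sampling identifies the whole spectrum [11, 13].

In this paper we determine when irregular times give more information, without reference to a particular estimator. We consider long records, high sampling rates and non-adaptive designs.

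The spectral density of a FOU$(p)$ process with $p\ge2$ vanishes at the origin like $|x|^{2p-1-2H}$. Equispaced sampling covers this zero with a floor of height proportional to $\Delta^{1+2H}$, which hides a band of frequencies of width proportional to $\Delta^\kappa$. We prove that for $p>1+2H$ no choice of times avoids the resulting loss, and that the equispaced design is minimax for it. For $p\le1+2H$ the main loss of the equispaced design comes from not knowing $H$, and irregular times reduce its order.

The closest earlier results concern diffusions. Dacunha-Castelle and Florens-Zmirou [5] and Aït-Sahalia and Mykland [1] expanded the information lost by discrete and by random sampling. Their losses are $O(\Delta)$, and their method uses the Markov property. For fractional Gaussian models, the recent likelihood theory in [3, 15] concerns equispaced data. Designs for covariance parameters have been optimized numerically, for instance by Zhu and Stein [18], who found closely spaced points useful. We know of no earlier result that identifies the loss-minimizing design for the mean-reversion parameters of a fractional model.

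Our proof borrows three ingredients. The height of the floor for a regular grid is the constant in Stein's work on the prediction of integrals [14]. Lemma 3 combines the interpolation method of Cohn and Kumar [4] with Vybíral's variant of the Schur product theorem [16], as used in [10]. Apart from its stability term, that lemma is an optimality statement for the rectangle rule, of the kind surveyed in [17], and we use it only as a tool. The main work is to pass from this linear inequality to the Fisher information, and to deal with designs whose density oscillates at the hidden frequencies.

Section 2 contains the definitions and Section 3 the results. Sections 4 and 5 contain remarks and conclusions. The proofs are in Section 6.

## 2. Definitions and properties

**Definition 1.** Let $0<\lambda_1<\dots<\lambda_q$, $\sigma>0$ and $H\in(0,1)$. Let $p_1,\dots,p_q$ be positive integers with sum $p$. A FOU$(p)$ process is a centred stationary Gaussian process with $\mathbb E(X_0X_t)=\int e^{itx}f(x)\,dx$, where (see [9, 7])
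$$
f(x)=\frac{c_0|x|^{2p-1-2H}}{\prod_{i=1}^q(\lambda_i^2+x^2)^{p_i}},\qquad c_0=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}.
$$

We take the $p_i$ as known and $(\lambda,\sigma,H)$ as unknown.

**Definition 2.** A *design* is a finite random subset $S$ of $[0,T]$ that is independent of $X$ and whose law does not involve the parameters. Deterministic sets are included. The data are $S$ and $(X_t)_{t\in S}$. We write $\mathcal D(T,\Delta)$ for the class of designs with $\mathbb E\,\#S\le T/\Delta$.

Fix a direction $v\in\mathbb R^q$ and put
$$
g(x)=\sum_i v_i\frac{\partial\log f(x)}{\partial\lambda_i}=-\sum_i\frac{2p_iv_i\lambda_i}{\lambda_i^2+x^2},\qquad \Sigma=\sum_i p_iv_i=-\frac1{2\pi}\int g .
$$
We assume throughout that $v$ is *non-degenerate*, meaning that $g(0)\ne0$ and $\Sigma\ne0$. This holds for every $\lambda$ if $v\neq0$ has non-negative entries.

For a finite set $S$ and an even integrable function $a$, let $[a]$ be the matrix $\big(\int e^{i(t-s)x}a(x)\,dx\big)_{t,s\in S}$. If $\log f$ is perturbed in the direction $\phi$, the Fisher information in $(X_t)_{t\in S}$ is
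$$
I_S(\phi)=\mathcal I([f],[f\phi]),\qquad \mathcal I(K,D)=\tfrac12\operatorname{tr}\big((K^{-1}D)^2\big).
$$
The derivatives of $\log f$ in $\sigma$ and $H$ span the same space as $1$ and $\log|x|$.

**Definition 3.** The *efficient information* and the *loss* of a design are
$$
I(S)=\min_{a,b\in\mathbb R}\mathbb E\,I_S(g+a+b\log|x|),\qquad L_T(S)=J-\frac{I(S)}T,\qquad\text{where } J=\frac1{4\pi}\int g^2 .
$$

The number $J$ is Whittle's information rate for a continuous record. Theorem 1 and inequality (15) below show that it is also the supremum of the information rates of finite designs. We write $L_T(S;\lambda)$ when the value of $\lambda$ matters.

**Notation.** Put $\alpha=1+2H$ and $\beta=2p-\alpha$. Then $f(x)\sim c_0|x|^{-\alpha}$ at infinity, and $f$ has order $|x|^\beta$ at zero. Put also
$$
A=2\zeta(\alpha)c_0\Big(\frac{\Delta}{2\pi}\Big)^{\alpha},\qquad \Phi(y)=1-\frac1{(1+y)^{2}} .
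$$
For $p\ge2$ we have $\beta>1$, and we define
$$
\kappa=\frac\alpha\beta,\qquad x_*=\Big(\frac A{c_0}\prod_i\lambda_i^{2p_i}\Big)^{1/\beta},\qquad C_\beta=\frac1{4\pi}\int\Phi(|y|^{-\beta})\,dy=\frac{1+\beta}{2\beta^2\sin(\pi/\beta)} .
$$
Thus $x_*$ is a constant multiple of $\Delta^\kappa$, and $\kappa<1$ exactly when $p>1+2H$.

A statement holds *eventually* if it holds for all sufficiently small $\Delta$ and all $T\ge T_0(\Delta)$.

## 3. The information lost by sampling

### 3.1. The equispaced design

**Theorem 1.** *The limit $L^{\rm eq}_\Delta=\lim_{T\to\infty}L_T(\Delta\mathbb Z\cap(0,T])$ exists. As $\Delta\to0$, the following hold locally uniformly in $\lambda$.*

*(A) If $p>1+2H$, then $L^{\rm eq}_\Delta\sim C_\beta\,g(0)^2\,x_*$.*

*(B) If $p\le1+2H$, then*
$$
L^{\rm eq}_\Delta\sim\frac{\Sigma^2}{2\operatorname{Var}h_0(\xi)}\,\Delta\log^2\Delta,\qquad h_0(\xi)=\frac{\sum_k|\xi+2\pi k|^{-\alpha}\log|\xi+2\pi k|}{\sum_k|\xi+2\pi k|^{-\alpha}},
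$$
*where $\xi$ is uniform on $(-\pi,\pi)$.*

### 3.2. Arbitrary designs when $p>1+2H$

This case comprises all $p\ge3$, and $p=2$ with $H<1/2$.

Given $\tau\in(0,1)$, call a time $t$ *crowded* if $[t,t+(1-\tau)\Delta]$ contains at least two points of $S$. Let $d_\tau(S)$ be the expected proportion of crowded times in $[0,T]$. It vanishes for the equispaced design. The following is our main result.

**Theorem 2.** *Let $p>1+2H$ and fix $(\lambda,\sigma,H)$.*

*(a) There is $c>0$ such that, eventually, $L_T(S)\ge c\Delta^\kappa$ for all $S\in\mathcal D(T,\Delta)$.*

*(b) For each $\tau\in(0,1)$ there is $\theta>0$ with the following property. For every $\varepsilon>0$ there is $s_0\in(0,1)$ such that, eventually,*
$$
\sup_{s_0\le s\le1}\frac{L_T(S;s\lambda)}{L^{\rm eq}_\Delta(s\lambda)}\ \ge\ 1+\theta\,d_\tau(S)-\varepsilon\qquad\text{for all }S\in\mathcal D(T,\Delta).
$$

*(c) Let $\mathcal S$ be a simple stationary ergodic point process of intensity one, independent of $X$. Then*
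$$
\liminf_{\Delta\to0}\ \liminf_{T\to\infty}\ \frac{L_T(\Delta\mathcal S\cap[0,T])}{L^{\rm eq}_\Delta}\ \ge\ 1 .
$$
*The inequality is strict unless $\mathcal S$ is almost surely a translate of $\mathbb Z$.*

Part (c) covers Poisson, renewal, jittered and periodic non-uniform sampling. It also covers grids from which points are deleted independently.

### 3.3. Arbitrary designs when $p\le1+2H$

For an integer $k\ge2$ put $\vartheta=\Delta^k/k$. Let $S_k$ consist of a grid of step $k\Delta/(k-1)$ on $(0,(1-\vartheta)T]$, followed by a grid of step $\Delta^{k+1}$ on $((1-\vartheta)T,T]$. Each grid starts one step after the left end of its interval. Then $S_k\in\mathcal D(T,\Delta)$.

**Theorem 3.** *Let $p\le1+2H$. The following hold locally uniformly in $\lambda$.*

*(a) For every $\varepsilon>0$, eventually $L_T(S)\ge(\Sigma^2/2-\varepsilon)\Delta$ for all $S\in\mathcal D(T,\Delta)$.*

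*(b) There is $C$ such that, for each $k\ge2$, eventually $L_T(S_k)\le C\Delta$. If $p<1+2H$, then eventually $L_T(S_k)\le(\Sigma^2/2+C/k)\Delta$.*

A design has to be chosen without knowing $\lambda$, so we compare designs by a standardized minimax criterion, as in [6]. Call the equispaced design *asymptotically minimax* if for every $\varepsilon>0$ there is a compact set $\Lambda$ such that, eventually,
$$
\inf_{S\in\mathcal D(T,\Delta)}\ \sup_{\lambda\in\Lambda}\ \frac{L_T(S;\lambda)}{L^{\rm eq}_\Delta(\lambda)}\ge1-\varepsilon .
$$
Theorems 1, 2(b) and 3(b) give the following.

**Corollary 1.** *Let $v\ne0$ have non-negative entries. The equispaced design is asymptotically minimax if and only if $p>1+2H$. Otherwise its loss exceeds the smallest possible loss by a factor of order $\log^2\Delta$.*

## 4. Remarks

1. The loss can be large even at high sampling rates. For $q=1$ and $v=1$ we have $J=p^2/(2\lambda)$, and Theorem 1(A) reads
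$$
L^{\rm eq}_\Delta/J\sim 8C_\beta\,(2\zeta(\alpha))^{1/\beta}\,(\lambda\Delta/2\pi)^{\kappa}.
$$
The FOU$(\lambda^{(4)},\sigma,H)$ model fitted to Series A in [7] has $H=0.1367$, $\lambda=0.1076$ and $\Delta=12/197$. This is about 150 observations per time constant $1/\lambda$. Yet $\kappa\approx0.19$, and the right-hand side is about $0.57$. This figure is the leading asymptotic term, not the exact loss for that short record.

2. The proofs show that Theorems 1(A) and 2 remain true if $\sigma$ and $H$ are known.

3. Suppose that $p<1+2H$ and that $H$ is known but $\sigma$ is not. Then (11) with $b=0$ shows that the equispaced design loses $(\Sigma^2/2+o(1))\Delta$. This is optimal, because the proof of Theorem 3(a) uses only that $\sigma$ is unknown.

4. Some questions remain open. For arbitrary designs, we do not know whether the supremum over $s$ in Theorem 2(b) can be dropped. For $p=2$ and $H=1/2$ we obtain the optimal order but not the optimal constant. We do not treat times chosen in the light of earlier observations.

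## 5. Conclusions

For long records and non-adaptive designs, the value of irregular sampling of a FOU$(p)$ process is decided by the sign of $p-1-2H$. When it is positive, a loss of order $\Delta^\kappa$ is unavoidable and the equispaced design is asymptotically minimax. Every other stationary ergodic scheme is then strictly worse. In the remaining cases, a short burst of fast sampling removes a factor $\log^2\Delta$ from the loss.

## 6. Proofs

We identify a vector in $\mathbb C^S$ with a measure $\mu$ on $S$, and write $\hat\mu(x)=\int e^{itx}d\mu(t)$. Then $[a]$ is the quadratic form $\int a|\hat\mu|^2$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. Constants $c,C>0$ may depend on quantities fixed before $\Delta$, but never on $\Delta$, $T$ or $S$. All estimates are locally uniform in $\lambda$.

Let $P$ be the orthogonal projection of $L^2(\mathbb R)$ onto $\{f^{1/2}\hat\mu\}$. Then
$$
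2I_S(\phi)=\|P\phi P\|_2^2\le\int\phi(x)^2P(x,x)\,dx,\qquad P(x,x)=f(x)\sup_\mu\frac{|\hat\mu(x)|^2}{\int f|\hat\mu|^2}. \tag{1}
$$
Also $\int\phi(x)P(x,x)\,dx=\operatorname{tr}([f]^{-1}[f\phi])$.

We need five lemmas.

**Lemma 1.** *Let $K>0$, $E\ge0$ and $D$ be Hermitian forms.*

*(i) $\mathcal I(K,D)$ does not increase when $K$ is increased, or when both forms are restricted to a subspace.*

*(ii) In finite dimension, if $-\gamma K\le D\le\gamma K$ and $\delta=\operatorname{tr}((K+E)^{-1}E)$, then*
$$
\mathcal I(K,D)\le\mathcal I(K+E,D)+\gamma^2\delta,\qquad \operatorname{tr}(K^{-1}D)\le\operatorname{tr}((K+E)^{-1}D)+\gamma\delta .
$$

*Proof.* We have $2\mathcal I(K,D)=\|K^{-1/2}DK^{-1/2}\|_2^2$. Each operation in (i) multiplies this operator on both sides by contractions.

For (ii), choose a basis in which $K=1$, and put $R=(1+E)^{-1}$. Then $\delta=\operatorname{tr}(1-R)$ and $\operatorname{tr}((1-R)D)\le\gamma\delta$. Moreover,
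$$
\operatorname{tr}D^2-\operatorname{tr}(RDRD)=\operatorname{tr}\big((1-R)(D^2+DRD)\big)\le2\gamma^2\delta .\qquad\square
$$

For $|x|\le\pi/\Delta$ and $\phi$ in the span of $g$, $1$ and $\log|x|$, put
$$
F(x)=\sum_kf\Big(x+\frac{2\pi k}\Delta\Big),\quad \phi^\#(x)=\frac1{F(x)}\sum_k(f\phi)\Big(x+\frac{2\pi k}\Delta\Big),\quad \mathcal R_\Delta(\phi)=\frac1{4\pi}\int_{-\pi/\Delta}^{\pi/\Delta}(\phi^\#)^2 .
$$
The first part of the next lemma is Whittle's classical formula.

**Lemma 2.** *For the equispaced design, $I_S(\phi)/T\to\mathcal R_\Delta(\phi)$ as $T\to\infty$. If $S$ is a grid of step $\Delta_1$ on $(0,(1-\vartheta)T]$ followed by a grid of step $\Delta_2$ on the rest of $(0,T]$, then*
$$
I_S(\phi)/T\ge(1-\vartheta)\mathcal R_{\Delta_1}(\phi)+\vartheta\,\mathcal R_{\Delta_2}(\phi)-o(1)|\phi|^2,
$$
*where $|\cdot|$ is any norm on the three-dimensional span.*

*Proof.* For a grid, (1) holds on $(-\pi/\Delta,\pi/\Delta)$ with $F$ and $\phi^\#$ in place of $f$ and $\phi$. Write $\hat\mu$ as its convolution with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. This bounds $P(x,x)$ by $TF(x)/2\pi$ times a Fejér mean of $1/F$ at $x$. The function $1/F$ is bounded and $F(\phi^\#)^2$ is integrable. Dominated convergence gives $\limsup I_S(\phi)/T\le\mathcal R_\Delta(\phi)$.

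For the lower bound we use the Cramér–Rao inequality in the form $I_S(\phi)\ge2\partial_\phi\mathbb EQ-\operatorname{Var}Q$. The increments $\xi_j$ of $X$ along the grid have the bounded spectral density $F_1=|1-e^{i\Delta x}|^2F$. For an even real trigonometric polynomial $\varphi(x)=\sum\varphi_le^{il\Delta x}$, take $Q=\Delta\sum_{j,j'}\varphi_{j-j'}\xi_j\xi_{j'}$. Then
$$
T^{-1}\partial_\phi\mathbb EQ\to\int\varphi F_1\phi^\#,\qquad T^{-1}\operatorname{Var}Q\to4\pi\int(\varphi F_1)^2 .
$$
Since $F_1>0$ almost everywhere, we can make $4\pi\varphi F_1$ arbitrarily close to $\phi^\#$ in $L^2$, with $\varphi$ depending linearly on $\phi$. This proves the first claim.

For two grids, use the sum $Q_1+Q_2$ of two such statistics. The function $f(x)(1-e^{-i\Delta_1x})(1-e^{i\Delta_2x})$ has an integrable derivative. Hence increments of the two grids at distance $t$ have covariance $O(1/(1+t))$. Wick's formula gives $\operatorname{Cov}(Q_1,Q_2)=O(\log T)$ for fixed steps, and the second claim follows. $\square$

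**Lemma 3.** *Let $N\ge N_1\ge3$ be integers and $\tau\in(0,1)$. Let $\nu$ be a complex measure carried by a set of at most $N$ points of $\mathbb R/2\pi\mathbb Z$. Suppose that this set contains $N'\ge0$ pairs of distinct points such that:*

- *the two points of a pair are at distance at most $2\pi(1-\tau)/N$;*
- *points of different pairs are at distance at least $2\pi/N$.*

*Then, with $c_\tau\in(0,1]$ depending only on $\tau$ and $\alpha$,*
$$
\sum_{k\ne0}\frac{|\hat\nu(k)|^2}{(N_1^2+k^2)^{\alpha/2}}\ \ge\ \frac{2\zeta(\alpha)}{(N+N_1)^\alpha}\Big(1+c_\tau\frac{N'}N\Big)|\hat\nu(0)|^2 .
$$

*Proof.* We may assume that $\hat\nu(0)=1$. Adding points of mass zero, we may also assume that there are exactly $N$ points. For an even kernel $K(t)=\sum K_ke^{ikt}$ put
$$
\mathcal E_\nu(K)=\iint K(t-s)\,d\nu(t)\,d\bar\nu(s)=\sum_kK_k|\hat\nu(k)|^2 .
$$
Let $\nu_0$ be the uniform probability on $N$ equispaced points. Put $y=\cos^2(t/2)$, $y_j=\cos^2(\pi j/N)$, and
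$$
\mathcal F(t)=\frac{\sin^2(Nt/2)}{N^2\sin^2(t/2)}=\frac{4^{N-1}}{N^2}\prod_{j=1}^{N-1}(y-y_j).
$$

*Step 1: interpolation.* Apply Newton's interpolation formula to $y^n$ at the nodes $y_1,\dots,y_{N-1}$, taken in increasing order. The divided differences of $y^n$ are complete symmetric polynomials in the nodes. Therefore
$$
y^n=r(t)+\sum_{l\le n}b_l\,\mathcal F\,y^l,\qquad b_l\ge0. \tag{2}
$$
Here $r$ is a non-negative combination of products $\prod_{j\in\mathcal J}(y-y_j)$, where $\mathcal J$ consists of the $i\le N-2$ integers nearest to $N/2$, with ties broken arbitrarily.

We claim that $r$ has non-negative Fourier coefficients. With $z=e^{it}$ and $\omega=e^{2\pi i/N}$,
$$
y-y_j=(4z)^{-1}(1-z\omega^j)(1-z\omega^{N-j}).
$$
Each product is thus a power of $(4z)^{-1}$ times two polynomials $\prod(1-z\omega^j)$, taken over $\mathcal J\cup(N-\mathcal J)$ and over $\mathcal J\cap(N-\mathcal J)$. Each of these sets is a run of some number $h\le N-1$ of consecutive integers, symmetric about $N/2$. By Gauss's binomial theorem, the coefficient of $z^s$ in the corresponding polynomial is
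$$
\prod_{j=1}^s\frac{\sin(\pi(h-j+1)/N)}{\sin(\pi j/N)}>0,\qquad 0\le s\le h.
$$
This proves the claim. Since $r$ has degree less than $N$, we get $\mathcal E_\nu(r)\ge r_0=\mathcal E_{\nu_0}(r)$.

*Step 2: the remainder.* Consider the unit vectors
$$
e_t=N^{-1/2}(1,e^{it},\dots,e^{i(N-1)t})\otimes\big(2^{-1/2}(1,e^{it})\big)^{\otimes l}.
$$
They satisfy $|\langle e_t,e_s\rangle|^2=(\mathcal Fy^l)(t-s)$. At our $N$ points they are linearly independent, and we work in their span. The operator $B=\int e_te_t^*\,d\nu(t)$ has $\operatorname{tr}B=1$ and $\|B\|_2^2=\mathcal E_\nu(\mathcal Fy^l)$.

Let $\Pi$ project onto the span of the $e_t$ at the first points of the pairs. Let $\Pi'$ project onto the span of all the remaining $e_t$. The operator $\Theta=(1-\Pi')(1-\Pi)$ satisfies $\langle\Theta e_t,e_t\rangle=0$ at all $N$ points, and $\operatorname{tr}\Theta=\|\Theta\|_2^2=\operatorname{tr}\Pi\Pi'$. Consequently
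$$
1=|\operatorname{tr}B(1-\Theta)|^2\le\|B\|_2^2\,(N-\operatorname{tr}\Pi\Pi').
$$

The large sieve [12] states that $\sum_t|\sum_{k=0}^{N-1}a_ke^{ikt}|^2\le2N\sum|a_k|^2$ when the points $t$ are $2\pi/N$-separated. Entrywise multiplication by a correlation matrix does not increase the operator norm. So the Gram matrix of the $e_t$ at the first points has norm at most $2$, and the same holds at the second points. It follows that
$$
\operatorname{tr}\Pi\Pi'\ge\frac14\sum_{\text{pairs }(t,t')}|\langle e_t,e_{t'}\rangle|^2\ge\frac{N'}4\Big(\frac{\sin\pi\tau}\pi\Big)^2\cos^{2l}\frac\pi N .
$$
Thus $\mathcal E_\nu(\mathcal Fy^l)\ge1/N=\mathcal E_{\nu_0}(\mathcal Fy^l)$ for every $l$. For $l\le C_0N^2$ the bound improves by a factor $1+cN'/N$, where $c=c(\tau,C_0)$.

Now let $K=y^n$ and $A_n=\sum_{j\ne0}K_{jN}=\mathcal E_{\nu_0}(K)-K_0$. By (2), $K_0\ge r_0$ and $\sum b_l\le1$. Hence $A_n\le\sum b_l/N\le1/N$. Steps 1 and 2 together give
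$$
\sum_{k\ne0}K_k|\hat\nu(k)|^2\ge A_n\Big(1+c\frac{N'}N\mathbf 1_{\{n\le C_0N^2\}}\Big). \tag{3}
$$

*Step 3: mixing.* For $a>0$, Jacobi's triple product gives
$$
\sum_ke^{-ak^2}e^{ikt}=\prod_{j\ge1}(1-e^{-2ja})\big((1-e^{-(2j-1)a})^2+4e^{-(2j-1)a}y\big)=\sum_n\gamma_ny^n,\qquad\gamma_n\ge0 .
$$
We have $\sum\gamma_nA_n=\sum_{j\ne0}e^{-aj^2N^2}$. Differentiating twice at $t=0$ gives $\sum n\gamma_n=2\sum k^2e^{-ak^2}$.

If $1\le aN^2\le2$, then $\sum\gamma_nA_n\ge2e^{-2}$ and $\sum n\gamma_n\le CN^3$. So $\sum_{n>C_0N^2}\gamma_nA_n\le e^{-2}$ for a large absolute constant $C_0$. Summing (3) with the weights $\gamma_n$, we obtain
$$
\sum_{k\ne0}e^{-ak^2}|\hat\nu(k)|^2\ge\sum_{j\ne0}e^{-aj^2N^2}+c\frac{N'}N\mathbf 1_{\{1\le aN^2\le2\}} .
$$
Integrate this against $a^{\alpha/2-1}e^{-aN_1^2}da/\Gamma(\alpha/2)$. The first term on the right gives at least $2\zeta(\alpha)(N+N_1)^{-\alpha}$. The second gives at least $cN^{-\alpha}N'/N$. $\square$

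From now on we regard $[0,T]$ as part of the circle $\mathbb T=\mathbb R/T'\mathbb Z$, where $T'=T+T^{3/4}$. Sums over $x$ run over $\mathbb X=(2\pi/T')\mathbb Z$. A bar denotes an average over $\mathbb T$.

For a bounded function $m$ on $\mathbb T$, let $\mathbf M$ be the operator on $\ell^2(\mathbb X)$ that represents multiplication by $m$ in the Fourier basis. Its diagonal entries equal $\bar m$.

Given $\varepsilon$ and $N_0$, put $\ell=N_0\Delta$ and
$$
\rho(u)=N_0^{-1}\,\#\big(S\cap[u,u+(1+\varepsilon)\ell]\big).
$$
Let $e(u)$ be the proportion of crowded times in $[u,u+\ell]$. The next lemma says that, on $S$, the high frequencies of $X$ dominate a white noise of local level $A\,m(u)$.

**Lemma 4.** *For $\tau\in(0,1)$ there is $\theta_0=\theta_0(\tau,\alpha)>0$ with the following property. Let $\varepsilon\in(0,1/2)$ and let $N_0$ be sufficiently large. There are a Schwartz function $\psi$ with $|\psi|\le\psi(0)=1$, a constant $m_1$, and a continuous function $V\ge0$ independent of $S$ and $T$, with*
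$$
V(x)\le(1-\varepsilon/2)\,c_0|x|^{-\alpha},\qquad V(x)\le CA\min(1,\Delta^2x^2), \tag{4}
$$
*for which the following holds eventually. For every finite $S\subset[0,T]$ there is $m:\mathbb T\to(0,m_1]$, not depending on $\lambda$, such that*
$$
\sum_xV(x)|\hat\mu(x)|^2\ge A\,\big\langle\mathbf M\,\psi(\ell\,\cdot)\hat\mu,\ \psi(\ell\,\cdot)\hat\mu\big\rangle\qquad\text{for all }\mu\text{ on }S, \tag{5}
$$
$$
\log m(u)\ge\alpha(1-\rho(u))+\theta_0\,e(u)-3\varepsilon . \tag{6}
$$

*Proof.* Let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth probability density on $[0,\varepsilon]$, and let $\psi(y)=\hat\chi(-y)$. Since $|\psi(y)|\le|2\sin(y/2)/y|$, we have $\sum_k|\psi(y-2\pi k)|^2\le1$, and the terms with $k\ne0$ sum to $O(y^2)$. Put
$$
U(y)=\sum_{k\ne0}\frac{|\psi(y-2\pi k)|^2}{(N_1^2+k^2)^{\alpha/2}},\qquad V(x)=(1-\varepsilon)\,c_0\Big(\frac\ell{2\pi}\Big)^\alpha U(\ell x).
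$$
For real $z$ we have $|z|\le(N_1^2+k^2)^{1/2}(1+|z-k|/N_1)$. By the rapid decay of $\psi$, this gives $|z|^\alpha U(2\pi z)\le1+C/N_1$. So (4) holds once $N_1$ is fixed large enough.

For $u\in\mathbb T$, let $\nu_u$ be the image of the measure $\chi((t-u)/\ell)\,d\mu(t)$ under $t\mapsto2\pi(t-u)/\ell$ modulo $2\pi$. It has at most $N_u=\max(N_1,N_0\rho(u))$ atoms. The Fourier transform of $u\mapsto\hat\nu_u(k)$ at $x\in\mathbb X$ is $\ell\,\psi(\ell x-2\pi k)\hat\mu(x)$.

Apply Lemma 3 to $\nu_u$, with $\tau/2$ in place of $\tau$ and with the largest possible number $N_u'$ of pairs. Integrating over $u$ and using Parseval's identity gives (5), with
$$
m(u)=(1-\varepsilon)\,\tilde\rho^{-\alpha}\big(1+c_{\tau/2}N'_u/N_u\big),\qquad\tilde\rho=(N_u+N_1)/N_0 .
$$
This function is bounded by $m_1=2N_0^\alpha$.

To prove (6), note that $\tilde\rho\le\rho+2N_1/N_0$ and
$$
-\log\tilde\rho=(1-\tilde\rho)+(\tilde\rho-1-\log\tilde\rho).
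$$
The last bracket is non-negative. If $|\tilde\rho-1|\ge\tau/2$, it is at least a positive constant depending on $\tau$, and (6) follows because $e(u)\le1$.

Otherwise $N_0/2\le N_u\le(1+\tau/2)N_0$ for large $N_0$. Going from left to right, select crowded times in $[u,u+\ell-3\Delta]$ at mutual distance at least $3\Delta$. We obtain at least $e(u)N_0/3-1$ of them, and each provides a pair of points of $S$. After the change of variable, the two points of a pair are at distance at most
$$
2\pi(1-\tau)/N_0\le2\pi(1-\tau/2)/N_u,
$$
and different pairs are at distance at least $4\pi/N_0\ge2\pi/N_u$. Thus $N'_u\ge e(u)N_0/3-1$, which gives (6) for large $N_0$. $\square$

Let $p>1+2H$. For $\Omega>1$, let $\mathcal B$ be the set of $x\in\mathbb X$ with $\Omega^{-1}\le|x|/\Delta^\kappa\le\Omega$. Let $Z$ be the diagonal operator with entries $Z_x=|x/x_*|^{-\beta}\mathbf 1_{\mathcal B}(x)$.

**Lemma 5.** *Let $p>1+2H$, fix $\tau,\varepsilon,N_0,\Omega$, and let $m$ be given by Lemma 4. For every $\varepsilon'>0$, eventually, every finite $S\subset[0,T]$ satisfies*
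$$
J-\frac{I_S(g)}T\ \ge\ \frac{g(0)^2}{2T}\operatorname{tr}\Phi\big(Z^{1/2}\mathbf MZ^{1/2}\big)-\varepsilon'\Delta^\kappa . \tag{7}
$$

*Proof. Step 1: passage to the circle.* Let $a$ be $f$ or $fg$. Split $a$ into a compactly supported part and a smooth symbol. Since $\beta>1$, the first part has an integrable second derivative. So $\hat a$ and all its derivatives are $O(t^{-2})$ for $|t|\ge1$.

By Poisson summation, the kernels of the forms $[a]$ and $(2\pi/T')\sum_xa|\hat\mu|^2$ differ by $\sum_{j\ne0}\hat a(t-s+jT')$. On $[-1,T+1]^2$ this difference and its derivatives are $O(T^{-3/2})$. Cut it off smoothly outside $[0,T]^2$ and apply $(1-\partial_t^2)(1-\partial_s^2)$. The result has $L^2$ norm $O(T^{-1/2})$.

Put $w(x)=(1+x^2)^{-2}$. Expanding in Fourier series on $\mathbb T^2$, we get
$$
\frac{T'}{2\pi}\int a|\hat\mu|^2=\sum_xa|\hat\mu|^2+\langle\Xi_aw^{1/2}\hat\mu,w^{1/2}\hat\mu\rangle,\qquad\|\Xi_a\|_2=O(T^{-1/2}). \tag{8}
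$$
Let $K$ and $D$ be the forms (8) for $a=f$ and $a=fg$. Then $I_S(g)=\mathcal I(K,D)$ and $\pm D\le\|g\|_\infty K$.

*Step 2: comparison with a signal in noise.* Put
$$
E(\mu)=3\Delta A\sum_xw|\hat\mu|^2,\qquad W=f-V+2\Delta Aw .
$$
For small $\Delta$, (4) gives $V\le(1-\varepsilon/4)f$ on $|x|\ge1$, and $V\le\Delta Aw$ on $|x|\le1$. Hence
$$
W\ge\tfrac\varepsilon4f+\Delta Aw\ \text{ everywhere},\qquad W\ge f\ \text{ on }|x|\le1 . \tag{9}
$$
Define diagonal operators $G=fg/W$ and $z=(A/W)^{1/2}\psi(\ell\,\cdot)$. Let $Y=z^*\mathbf Mz$, which is of trace class, and let $R=(1+Y)^{-1}$. For $T\ge T_0(\Delta)$, (8) and (5) give
$$
(K+E)(\mu)\ge\langle(1+Y)W^{1/2}\hat\mu,\,W^{1/2}\hat\mu\rangle .
$$
In particular, by (9) and because $\alpha<3$,
$$
\operatorname{tr}((K+E)^{-1}E)\le\sum_x\frac{3\Delta Aw}W\le CT\int\frac{\Delta Aw}{f+\Delta Aw}\,dx\le CT(\Delta A)^{1/\beta}=T\,o(\Delta^\kappa).
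$$
In terms of the vector $W^{1/2}\hat\mu$, the form $D$ is represented by $G$ plus an operator of Hilbert–Schmidt norm $O(T^{-1/2}/\Delta A)$. That norm tends to zero as $T\to\infty$. Lemma 1(ii), followed by Lemma 1(i), now yields
$$
I_S(g)\le\tfrac12\operatorname{tr}(RGRG)+T\,o(\Delta^\kappa).
$$
Since $R^2=1-\Phi(Y)$,
$$
\operatorname{tr}(RGRG)=\sum_{x,x'}|R_{xx'}|^2G_xG_{x'}\le\sum_xG_x^2(R^2)_{xx}=\sum_xG_x^2-\sum_xG_x^2\,\Phi(Y)_{xx}.
$$

*Step 3: the two sums.* By (4) and (9), $G^2\le g^2$ on $|x|\le1$, and $G^2\le g^2(1+CA/f)$ elsewhere. So $\frac1{2T}\sum G_x^2\le J+O(A)$, and $A=o(\Delta^\kappa)$.

Next, $0\le\Phi(Y)_{xx}\le\min(1,2Y_{xx})\le\min(1,2m_1|z_x|^2)$. Replacing $G_x^2$ by $g(0)^2$ in the second sum therefore changes it by at most
$$
CT\int|G^2-g(0)^2|\min(1,|z|^2)\,dx+o(T),
$$
where the last term refers to $T\to\infty$ with $\Delta$ fixed.

The function $G$ is bounded. The region $|x|\ge1$ contributes to the integral at most
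$$
CA\int|\psi(\ell x)|^2|x|^\alpha dx=O(\Delta),
$$
which is $o(\Delta^\kappa)$ because $p>1+2H$. On $|x|\le1$ substitute $x=x_*y$. Then $|z|^2\le C|y|^{-\beta}$, and $G\to g(0)$ for each $y\ne0$. By dominated convergence this region contributes $o(x_*)$.

Finally, $\Phi$ is increasing and $\Phi(0)=0$, so compressing $Y$ to $\mathcal B$ does not increase $\operatorname{tr}\Phi(Y)$. On $\mathcal B$ we have $|z_x|^2=(1+o(1))Z_x$ uniformly. The eigenvalues of the compression are thus within a factor $1+o(1)$ of those of $Z^{1/2}\mathbf MZ^{1/2}$. There are $O(T\Delta^\kappa)$ of them, and (7) follows. $\square$

**Proof of Theorem 1.** On $|x|\le\pi/\Delta$ write $F=f+A_\Delta$. Then $cA\le A_\Delta(x)\le CA$, and $A_\Delta(x)/A\to1$ uniformly on bounded sets. Also $g^\#=gf/F+O(\Delta^2)$. Therefore
$$
J-\mathcal R_\Delta(g)=\frac1{4\pi}\int_{|x|\le\pi/\Delta}g^2\,\Phi(A_\Delta/f)\,dx+O(\Delta^2).
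$$
The region $|x|\ge1$ contributes $O(A)$, because $g^2/f$ is integrable there. For $p=1$ the same holds on $|x|\le1$. For $p\ge2$, substitute $x=x_*y$ on $|x|\le1$ and use dominated convergence. This gives
$$
J-\mathcal R_\Delta(g)=\begin{cases}O(\Delta^\alpha+\Delta^2),&p=1,\\ C_\beta g(0)^2x_*+o(x_*)+O(\Delta^2),&p\ge2.\end{cases} \tag{10}
$$

Let $h(x)=\log|\Delta x|$. Then
$$
\mathcal R_\Delta(g+a+bh)=\mathcal R_\Delta(g)+2au_\Delta+2bu'_\Delta+\frac{\Gamma_\Delta(a,b)}{2\Delta}, \tag{11}
$$
where $u_\Delta=\frac1{4\pi}\int g^\#$, $u_\Delta'=\frac1{4\pi}\int g^\#h^\#$ and $\Gamma_\Delta(a,b)=\mathbb E\big(a+bh^\#(\xi/\Delta)\big)^2$.

We have $|g^\#|\le C/(1+x^2)$ and $h^\#=hf/F+O(1)$. Dominated convergence gives
$$
u_\Delta\to-\frac\Sigma2,\qquad\frac{u'_\Delta}{\log\Delta}\to-\frac\Sigma2,\qquad\Gamma_\Delta(a,b)\to\mathbb E\big(a+bh_0(\xi)\big)^2 . \tag{12}
$$
The limiting form is positive definite, because $h_0$ is not constant.

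By Lemma 2, $L^{\rm eq}_\Delta$ exists and equals $J$ minus the minimum of (11) over $(a,b)$. Hence
$$
L^{\rm eq}_\Delta=J-\mathcal R_\Delta(g)+(1+o(1))\frac{\Sigma^2}{2\operatorname{Var}h_0(\xi)}\Delta\log^2\Delta .
$$
If $p>1+2H$, the term (10) dominates. If $p\le1+2H$, it is $O(\Delta)$. $\square$

**Proof of Theorem 2.** Put $Y_0=Z^{1/2}\mathbf MZ^{1/2}$ and $\mathcal N=2TC_\beta x_*$. We have $I(S)\le\mathbb EI_S(g)$. So Lemma 5 and Theorem 1(A) give
$$
L_T(S)/L^{\rm eq}_\Delta\ge\mathcal N^{-1}\,\mathbb E\operatorname{tr}\Phi(Y_0)-o(1), \tag{13}
$$
uniformly in $S$. For $S\in\mathcal D(T,\Delta)$ we have $\mathbb E\bar\rho\le1+\varepsilon$ and $\mathbb E\bar e\ge d_\tau(S)T/T'$. By (6), eventually
$$
\mathbb E\,\overline{\log m}\ge\theta_0\,d_\tau(S)-7\varepsilon . \tag{14}
$$

*(a)* Fix $\tau$, $\varepsilon$, $N_0$ and $\Omega$. The norm of $Y_0$ is then bounded. Hence
$$
\operatorname{tr}\Phi(Y_0)\ge c\operatorname{tr}Y_0=c\,\bar m\operatorname{tr}Z\ge c'\,\bar m\,\mathcal N .
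$$
By (14) and Jensen's inequality, $\mathbb E\bar m\ge e^{-7\varepsilon}$. Now apply (13).

*(b)* We average over the scale of $\lambda$ in a way that turns $\operatorname{tr}\Phi$ into a log-determinant. Replacing $\lambda$ by $r^{1/2p}\lambda$ multiplies $Y_0$ by $r$ and $\mathcal N$ by $r^{1/\beta}$. Direct integration gives
$$
\int_0^1\Phi(ry)\,\frac{1-r}r\,dr=\log(1+y),\qquad\text{so that}\qquad\int_0^1\operatorname{tr}\Phi(rY_0)\,\frac{1-r}r\,dr=\log\det(1+Y_0).
$$

Let $m_*=\exp\overline{\log m}$. For $\mathcal J\subset\mathcal B$, let $\mathbf M_{\mathcal J}$ be the corresponding principal submatrix. Its orthonormal eigenvectors represent trigonometric polynomials $\varphi_i$ with $\sum_i|\varphi_i|^2\equiv\#\mathcal J/T'$. By Jensen's inequality,
$$
\log\det\mathbf M_{\mathcal J}=\sum_i\log\int m|\varphi_i|^2\ge\sum_i\int|\varphi_i|^2\log m=\#\mathcal J\,\log m_* .
$$
Expanding in principal minors,
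$$
\det(1+Y_0)=\sum_{\mathcal J\subset\mathcal B}\det\mathbf M_{\mathcal J}\prod_{x\in\mathcal J}Z_x\ \ge\ \prod_{x\in\mathcal B}(1+m_*Z_x).
$$

Put $B_\beta=\int_0^1(1-r)r^{1/\beta-1}dr$. The integral identity above shows that $\int\log(1+|y|^{-\beta})\,dy=4\pi C_\beta B_\beta$. Fix $\varepsilon$ and $N_0$, and then take $\Omega$ large. By convergence of Riemann sums, uniformly in $m_*\le m_1$, eventually
$$
\mathcal N^{-1}\log\det(1+Y_0)\ge B_\beta\,m_*^{1/\beta}-\varepsilon .
$$

In the other direction, $Y_0\le m_1Z$ gives $\operatorname{tr}\Phi(rY_0)\le2\mathcal N(rm_1)^{1/\beta}$. So there is $r_0>0$, independent of $S$, $\Delta$ and $T$, such that the range $r<r_0$ contributes at most $\varepsilon\mathcal N$ to the integral over $r$.

Let $\varrho(r)$ be the ratio $L_T(S)/L^{\rm eq}_\Delta$ at the parameter $r^{1/2p}\lambda$. Apply (13) uniformly in $r\in[r_0,1]$, and then (14). Eventually,
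$$
\int_{r_0}^1\varrho(r)(1-r)r^{1/\beta-1}dr\ \ge\ B_\beta\,\mathbb E\,m_*^{1/\beta}-3\varepsilon\ \ge\ B_\beta\Big(1+\frac{\theta_0d_\tau(S)-7\varepsilon}\beta\Big)-3\varepsilon .
$$
The weight on the left has total mass at most $B_\beta$. Since $\varepsilon$ is arbitrary, (b) follows with $\theta=\theta_0/\beta$ and $s_0=r_0^{1/2p}$.

*(c)* Let $d=\mathbb P\big(\#(\mathcal S\cap[0,1-\tau])\ge2\big)$ and $m_0=\exp(\theta_0d-7\varepsilon)$. The function $\Phi$ is increasing and $2$-Lipschitz. Comparing the eigenvalues for $m$, for $\min(m,m_0)$ and for $m_0$, we get
$$
\operatorname{tr}\Phi(Y_0)\ge\operatorname{tr}\Phi(m_0Z)-2\,\overline{(m_0-m)_+}\,\operatorname{tr}Z .
$$
Choose $\Omega$ so that eventually $\operatorname{tr}\Phi(m_0Z)\ge\mathcal N(m_0^{1/\beta}-\varepsilon)$. Then $\operatorname{tr}Z\le C_\Omega\mathcal N$, where $C_\Omega$ does not depend on $N_0$.

For $u\in[0,T-2\ell]$, the law of $(\rho(u),e(u))$ does not depend on $u$, $\Delta$ or $T$. By the ergodic theorem it concentrates at $(1+\varepsilon,d)$ as $N_0\to\infty$. By (6), we can therefore choose $N_0$ so that eventually $2C_\Omega\,\mathbb E\,\overline{(m_0-m)_+}\le\varepsilon$. Applying (13) and letting $\varepsilon\to0$, we see that the lower limit in (c) is at least $\exp(\theta_0d/\beta)$.

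The mean gap of $\mathcal S$ under its Palm distribution is one. So, unless $\mathcal S$ is a translate of $\mathbb Z$, gaps shorter than one have positive intensity. In that case $d>0$ for some $\tau$. $\square$

**Proof of Theorem 3.** *(a)* We first show, for every $p$ and $H$ and every bounded integrable even function $\varphi\ge0$, that
$$
\limsup_{T\to\infty}\ \sup_{S\subset[0,T]}\ \frac1T\int\varphi(x)P(x,x)\,dx\le\frac1{2\pi}\int\varphi . \tag{15}
$$
Let $W=f+\mathbf 1_{[-\eta,\eta]}$, and define $P^W$ as $P$ with $W$ in place of $f$. Lemma 1(ii), with $E=[\mathbf 1_{[-\eta,\eta]}]$, gives
$$
\int\varphi(x)P(x,x)\,dx\le\int\big(\varphi+\|\varphi\|_\infty\mathbf 1_{[-\eta,\eta]}\big)(x)\,P^W(x,x)\,dx .
$$

Take $\chi\in C_c^\infty$ equal to one on $[0,1]$, and put $\chi_T=\chi(\cdot/T)$. Then $2\pi\hat\mu=\hat\chi_T*\hat\mu$. By (1) and the Cauchy–Schwarz inequality,
$$
\frac{P^W(x,x)}T\le\frac{W(x)}{4\pi^2T}\int\frac{|\hat\chi_T(x-y)|^2}{W(y)}\,dy .
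$$
The right-hand side tends to $\|\chi\|_{L^2}^2/2\pi$ almost everywhere, and it is at most $CW(x)(1+|x|)^\alpha$. Apply dominated convergence, and then let $\|\chi\|_{L^2}\to1$ and $\eta\to0$. This proves (15).

Now take $a=\Delta\Sigma$ and $\varphi=(g^2+2ag)_+$. By (1), for $S\in\mathcal D(T,\Delta)$,
$$
\frac{I(S)}T\le\frac{\mathbb EI_S(g+a)}T\le\frac1{2T}\,\mathbb E\int\varphi(x)P(x,x)\,dx+\frac{a^2}{2\Delta}.
$$
The negative part of $g^2+2ag$ has integral at most $2|a|\int_{\{|g|<2|a|\}}|g|=o(\Delta)$. By (15), the right-hand side is therefore eventually at most
$$
J-a\Sigma+\frac{a^2}{2\Delta}+o(\Delta)=J-\frac{\Sigma^2}2\Delta+o(\Delta).
$$

*(b)* Let $\Delta_1=k\Delta/(k-1)$ and $\Delta_2=\Delta^{k+1}$. Parametrize the nuisance directions by $(s,s')\in\mathbb R^2$:
$$
\phi=g+\Delta s+b\log|\Delta_1x|=g+\Delta s'+b\log|\Delta_2x|,\qquad b=\frac{\Delta(s'-s)}{\log(\Delta_1/\Delta_2)} .
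$$
We have $\log(\Delta_1/\Delta_2)\sim k|\log\Delta|$. By (11) and (12),
$$
\mathcal R_{\Delta_1}(\phi)=\mathcal R_{\Delta_1}(g)+\Delta\Big(-\Sigma s+\frac{\Sigma(s'-s)}k+\frac{k-1}{2k}s^2+o(1)(1+s^2+s'^2)\Big).
$$
Also $\mathcal R_{\Delta_2}(\phi)\ge\frac12\mathcal R_{\Delta_2}(\phi-g)-\mathcal R_{\Delta_2}(g)$. Since $\vartheta=\Delta_2/(k\Delta)=o(\Delta)$, the positive definiteness in (12) gives
$$
\vartheta\,\mathcal R_{\Delta_2}(\phi)\ge\frac ck\,\Delta s'^2-o(\Delta),
$$
with $c>0$ independent of $k$.

Insert these two bounds in Lemma 2 and minimize over $s$ and $s'$. Eventually,
$$
L_T(S_k)\le J-\mathcal R_{\Delta_1}(g)+\Delta\Sigma^2\Big(\frac{(k+1)^2}{2k(k-1)}+\frac1{4ck}\Big)+o(\Delta).
$$
By (10), $J-\mathcal R_{\Delta_1}(g)$ is $O(\Delta)$ if $p\le1+2H$, and $o(\Delta)$ if $p<1+2H$. $\square$
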